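# The Price of Alignment: Exact Local Rates for Orthant-Wise Newton Methods

Claude

*Autonomous unpublished manuscript*

## Abstract

Orthant-wise methods such as OWL-QN and its non-convex extension HONOR compute a quasi-Newton direction and then delete every entry whose sign disagrees with steepest descent. We ask how much second-order information survives this alignment once the support of the solution has been found. Our results are the following. (1) With the exact Hessian and exact line search, the worst-case rate on every quadratic model equals the largest canonical correlation between two disjoint groups of variables. (2) For every Hessian, one aligned Newton step is worth between $1$ and $\pi^2/4$ steps of steepest descent with the best diagonal preconditioner. Both constants are optimal. (3) With HONOR's own line search, convergence is superlinear when this correlation is below about $1/\sqrt2$. Above $1/\sqrt2$, for almost every Hessian, it is only linear from an open set of starting points. (4) With L-BFGS, the number of iterations can be proportional to the condition number, even in two variables.

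## 1 Introduction

Second-order methods for sparse learning often solve a regularized quadratic program at each iteration. OWL-QN [1] avoids this cost. It multiplies the steepest descent direction by an L-BFGS matrix and *aligns* the result, keeping only the entries whose signs have not changed. Gong and Ye added a gradient safeguard and proved convergence for the $\ell_1$ penalty [2]. Their algorithm HONOR [3] extends the scheme to non-convex penalties, and they attribute its speed to second-order information. The same sign mask has since appeared in "cautious" optimizers [4].

What alignment does to that information is poorly understood. The theorem in [3] shows that limit points are critical, but gives no rate. Wangni [5] proves linear convergence for a stochastic variant, but the bound shows no benefit from curvature and has no matching lower bound. Schmidt [6] observed that the sign projection can prevent a reduction to Newton's method. Two-metric methods, which do not align the direction on the support, can converge superlinearly [7]. We know of no sharp rate for the aligned step, even with a perfect Hessian.

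In this paper we determine that rate for each Hessian. Alignment can lock the iteration into alternating between two groups of variables, and these can be the two most strongly correlated groups. We then show that the resulting rate is equivalent to that of optimal diagonal preconditioning [8, 9, 10]. In the worst case over starting points, the entire inverse Hessian therefore gains at most a factor $\pi^2/4\approx2.47$ over one well-chosen diagonal matrix.

## 2 Non-convex Sparse Learning near a Solution

We study the problem

$$\min_{x\in\mathbb R^n}\Big\{f(x)=l(x)+\sum_{i=1}^n\rho(|x_i|)\Big\}\tag{1}$$

near a point $x^*$, under the following assumptions.

(A1) $l$ is continuously differentiable. The penalty $\rho$ is concave, non-decreasing and continuously differentiable on $[0,\infty)$, with $\rho(0)=0<\rho'(0)$.

(A2) The support $J$ of $x^*$ has size $\nu\ge1$, and $|\nabla_il(x^*)|<\rho'(0)$ for $i\notin J$.

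(A3) The function $F(e)=f(x^*+e)-f(x^*)$, $e\in\mathbb R^J$, has a Lipschitz Hessian near $0$. Moreover, $\nabla F(0)=0$ and $Q=\nabla^2F(0)\succ0$.

Write $\|e\|_Q^2=e^TQe$. We call $F$ *locally quadratic* if $F(e)=\frac12\|e\|_Q^2$ near $0$.

**Remark 1** *Least squares with the $\ell_1$, MCP or SCAD penalty gives a locally quadratic $F$ whenever no nonzero $|x_i^*|$ is a breakpoint of $\rho$. Every $Q\succ0$ arises in this way.*

We compare two quantities. The first is the *split correlation*

$$c=\max\left\{\frac{|u^TQw|}{\|u\|_Q\|w\|_Q}:\ u,w\ne0\text{ have disjoint supports}\right\}\in[0,1),$$

with $c=0$ if $\nu=1$. For a covariance matrix, it is the largest canonical correlation between disjoint groups of features. The second is the optimally scaled condition number, with its associated rate:

$$\kappa^*=\min_{D\succ0\text{ diagonal}}\kappa(DQD),\qquad\omega=\frac{\kappa^*-1}{\kappa^*+1}.$$

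The minimum is attained, because the condition number $\kappa$ is at least the ratio of any two diagonal entries. By the classical Kantorovich analysis [11], $\omega$ is the worst-case contraction factor in $\|\cdot\|_Q$ of steepest descent with exact line search and the best diagonal preconditioner.

## 3 The Aligned Step

We recall the iteration of [3]. At a point $x$, let $v$ be the negative pseudo-gradient:

$$v_i=\begin{cases}-\nabla_il(x)-\operatorname{sign}(x_i)\rho'(|x_i|),&x_i\ne0,\\-\operatorname{sign}(\nabla_il(x))\max\{|\nabla_il(x)|-\rho'(0),0\},&x_i=0.\end{cases}$$

If some $i$ has $0<|x_i|\le\min(\|v\|,\epsilon)$ and $x_iv_i<0$, HONOR takes a proximal gradient step. Otherwise it takes a QN-step. Given $H\succ0$, it sets

$$d=Hv,\qquad p_i=\begin{cases}d_i,&d_iv_i>0,\\0,&\text{otherwise}.\end{cases}\tag{2}$$

We say that coordinate $i$ is *kept* if $d_iv_i>0$. Note that $v^Tp\ge v^Td$. The trial point $x(\alpha)$ is $x+\alpha p$, with any coordinate that crosses zero set to zero. The step size is the first $\alpha\in\{1,\frac12,\frac14,\dots\}$ satisfying

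$$f(x(\alpha))\le f(x)-\gamma\alpha\,v^Td.\tag{3}$$

We assume $0<\gamma<\frac12$. The experiments in [3] use these trial steps and $\gamma=10^{-5}$.

Our analysis concerns iterates $x^k=x^*+e^k$ with $e^k\in\mathbb R^J$, so open sets are taken in $\mathbb R^J$. The *aligned Newton iteration* is HONOR with $H^k_{JJ}=\nabla^2F(e^k)^{-1}$.

**Remark 2** *This choice supplies more information than L-BFGS has in [3], since it accounts for both the support and the curvature of the penalty. Without alignment on $J$, it gives Newton's method on $F$. Any loss of quadratic convergence is thus caused by (2).*

## 4 Convergence Analysis

We state three propositions and then derive the rates. The first reduces HONOR to a smooth iteration (see Supplement A).

**Proposition 1** *Let $H_{JJ}$ range over a bounded set. At $x=x^*+e$ with $e\in\mathbb R^J$ sufficiently small, HONOR takes a QN-step. Moreover, $v_J=-\nabla F(e)$, both $v$ and $p$ vanish outside $J$, and $x(\alpha)=x+\alpha p$ for $\alpha\in[0,1]$.*

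The second describes the effect of deleting entries or changing their signs (see Supplement A). Here $e_S$ agrees with $e$ on $S$ and is zero elsewhere.

**Proposition 2** *For all $e$ and $S\subseteq J$, we have $(1-c^2)\|e_S\|_Q^2\le\|e\|_Q^2$. Furthermore,*

$$K:=\max\left\{\frac{\|x\|_Q^2}{\|y\|_Q^2}:\ y\ne0,\ |x_i|=|y_i|\text{ for all }i\right\}=\frac{1+c}{1-c}.\tag{4}$$

When $c>0$, call $(u,w)$ an *extremal pair* if the supports are disjoint, $\|u\|_Q=\|w\|_Q=1$ and $u^TQw=-c$. Call $Q$ *regular* if the supports of some extremal pair cover $J$. The third proposition shows that maximizing over all splits forces the signs that alignment tests (see Supplement B).

**Proposition 3** *Let $(u,w)$ be an extremal pair, with supports $S$ and $T$.*

*(i) $(Qw)_i=-c(Qu)_i$ for $i\notin T$, and $(Qu)_i=-c(Qw)_i$ for $i\notin S$.*

*(ii) $u_i(Qu)_i>0$ for $i\in S$, and $w_i(Qw)_i>0$ for $i\in T$.*

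*In addition, almost every $Q\succ0$ is regular when $\nu\ge2$.*

For $e=au+bw$, it follows that $\|e\|_Q^2=a^2+b^2-2cab$ and

$$e_i(Qe)_i=\begin{cases}a(a-cb)\,u_i(Qu)_i,&i\in S,\\b(b-ca)\,w_i(Qw)_i,&i\in T.\end{cases}\tag{5}$$

On this plane, each group is therefore kept or deleted as a whole. We can now compute the rate.

**Theorem 1** *Let $F$ be locally quadratic. Run the aligned Newton iteration near $x^*$, with exact line search over $[0,1]$ in place of (3).*

*(a) Every step satisfies $\|e^{k+1}\|_Q\le c\|e^k\|_Q$.*

*(b) There are arbitrarily small $e^0\ne0$ such that $\|e^k\|_Q=c^k\|e^0\|_Q$ for all $k\ge1$.*

*(c) From those points, no matrix $H$ and no step size in the QN-step give $\|e^1\|_Q<c\|e^0\|_Q$.*

**Proof** (a) Here $d=-e$ and $v=-Qe$. Proposition 2 and $v^Tp\ge v^Td=\|e\|_Q^2$ give

$$\|e+\alpha p\|_Q^2\le\Big(1-2\alpha+\frac{\alpha^2}{1-c^2}\Big)\|e\|_Q^2.$$

At $\alpha=1-c^2$, the factor equals $c^2$.

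The remaining claims are trivial if $c=0$. Otherwise take an extremal pair and let $e^0=\lambda(u+cw)$, with $\lambda>0$ small.

(b) By (5) and Proposition 3(ii), the kept set is $S$, so $p=-\lambda u$. The norm $\|au+cw\|_Q$ is smallest at $a=c^2$. Hence $e^1=c\lambda(w+cu)$. This has the form of $e^0$, with $u,w$ exchanged and $\lambda$ replaced by $c\lambda$. Induction proves the claim.

(c) By Proposition 3(i), $Qe^0$ vanishes outside $S$. Any QN-step therefore stays in $e^0+\mathbb R^S$. The point $c\lambda(w+cu)$ lies in this affine space, and $Q(w+cu)$ vanishes on $S$. It thus minimizes $\|\cdot\|_Q$ over that space. $\square$

By (a) and (c), the exact inverse Hessian gives the best one-step guarantee of any rule for choosing $H$. We next compare this guarantee with diagonal preconditioning.

**Theorem 2** *For every $Q\succ0$,*

$$\frac4{\pi^2}(\kappa^*-1)\le K-1\le\kappa^*-1,\tag{6}$$

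*and consequently*

$$\omega^{\pi^2/4}\le c\le\omega.\tag{7}$$

*Neither exponent in (7) can be improved.*

**Proof** The number $K$ is unchanged by positive diagonal scaling. We may therefore assume that the extreme eigenvalues of $Q$ are $1$ and $\kappa^*$. The vectors in (4) have equal Euclidean norms, so $K\le\kappa^*$. For the lower bound we may assume $\kappa^*>1$. Let $E_+$ and $E_-$ be the eigenspaces for $\kappa^*$ and $1$.

We claim that there are $X,Y\succeq0$ of trace one, with ranges in $E_+$ and $E_-$ respectively, that have the same diagonal. Otherwise the two compact convex sets of possible diagonals can be strictly separated. This gives a diagonal $G$ with

$$a_+:=\max_{g\in E_+,\,\|g\|=1}g^TGg\ <\ \min_{h\in E_-,\,\|h\|=1}h^TGh=:a_-.$$

As $t\downarrow0$, the extreme eigenvalues of $(I+tG)Q(I+tG)$ are $\kappa^*(1+2ta_+)+o(t)$ and $1+2ta_-+o(t)$. Their ratio falls below $\kappa^*$, a contradiction.

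Take nonzero $g\in E_+$ and $h\in E_-$. Choose $x$ with $|x_i|=|h_i|$ and $x_ig_i\ge0$. Since $Q-I\succeq(\kappa^*-1)gg^T/\|g\|^2$,

$$K\|h\|^2\ge x^TQx\ge\|h\|^2+(\kappa^*-1)\frac{\big(\sum_i|g_i||h_i|\big)^2}{\|g\|^2}.$$

Thus, for all $g\in E_+$ and $h\in E_-$,

$$\sum_i|g_i||h_i|\le\sqrt{\frac{K-1}{\kappa^*-1}}\;\|g\|\|h\|.$$

Now draw $g\sim N(0,X)$ and $h\sim N(0,Y)$ independently. The left side has expectation $\frac2\pi\sum_i\sqrt{X_{ii}Y_{ii}}=\frac2\pi$, while $\mathbb E\|g\|\|h\|\le1$. This proves (6).

The upper bound in (7) follows from (4) and (6). For the lower bound, Bernoulli's inequality gives

$$\frac1c=1+\frac2{K-1}\le1+\frac{\pi^2}4\cdot\frac2{\kappa^*-1}\le\Big(1+\frac2{\kappa^*-1}\Big)^{\pi^2/4}=\omega^{-\pi^2/4}.$$

The matrix $Q_c=\begin{pmatrix}1&-c\\-c&1\end{pmatrix}$ has split correlation $c$ and $\kappa(Q_c)=K$, so it attains $c=\omega$. Supplement C constructs matrices for which $\log c/\log\omega$ approaches $\pi^2/4$. $\square$

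**Remark 3** *Several ingredients have a history. For a fixed split, the canonical correlation governs alternating projections [12]. The bound $c\le\omega$ is a case of Wielandt's inequality. Vectors with equal moduli, and optimality conditions for diagonal scaling, go back to [8, 9]. The number $\sqrt K$ is the unconditional constant of the coordinate basis. Tselishchev's rescaling theorem [13] implies $\kappa^*\le4K$ for its complex analogue. He notes that Gaussian averaging improves his constant and leaves the best constant open. Our lower bound uses that averaging idea, which comes from the little Grothendieck theorem [14]. For real bases, we add the shifted form (6), which is needed for (7), and its sharpness.*

We now return to HONOR's own line search and to general $F$.

**Theorem 3** *Consider the aligned Newton iteration with rule (3).*

*(a) For all sufficiently small $e^0$, we have $F(e^{k+1})\le(1-\gamma(1-c^2))F(e^k)$ for every $k$.*

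*(b) If $c^2<\frac{1-2\gamma}{2-2\gamma}$, there is $C$ such that $\|e^{k+\nu}\|\le C\|e^k\|^2$ for all sufficiently small $e^0$ and every $k$.*

*(c) Suppose $c^2>\frac12$, and let $\bar\alpha$ be the power of $\frac12$ in $(1-c^2,\,2(1-c^2)]$. If $Q$ is regular, there is an open set of starting errors, with $0$ in its closure, from which every accepted step size is $\bar\alpha$ and*

$$\lim_{k\to\infty}F(e^k)^{1/k}=1-\bar\alpha\ge1-2(1-c^2).\tag{8}$$

*If $F$ is locally quadratic, arbitrarily small starting errors satisfying (8) exist without regularity.*

**Proof** (a) By (A3), $d=-e+O(\|e\|^2)$. Both $\|d\|_Q^2$ and $2F(e)$ equal $(1+O(\|e\|))v^Td$. Taylor's theorem and Proposition 2 give, for $\alpha\in[0,1]$,

$$F(e+\alpha p)\le F(e)-\alpha\Big(1-\frac{\alpha(1+O(\|e\|))}{2(1-c^2)}\Big)v^Td.$$

So (3) holds whenever

$$\alpha\le2(1-\gamma)(1-c^2)(1-O(\|e\|)).\tag{9}$$

The accepted step is at least half this bound. Since $2(1-\gamma)>1$, rule (3) gives the stated decrease for small $e$. Near $0$, $F(e)$ is comparable to $\|e\|^2$ and steps have length $O(\|e\|)$. Hence all later errors are $O(\|e^0\|)$, and the argument applies at every iteration.

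(b) By (9), every unit step is accepted. It suffices to treat $k=0$. Put $\delta=\|e^0\|$. A kept coordinate of the error becomes $O(\delta^2)$, and the other coordinates do not change. So a coordinate that has been kept once remains $O(\delta^2)$.

If each of the first $\nu$ steps keeps a new coordinate, then $e^\nu=O(\delta^2)$. Otherwise some step $j<\nu$ keeps no new coordinate, and $p^j=O(\delta^2)$. In that case

$$\|e^j\|^2=O\big((v^j)^Td^j\big)=O\big((v^j)^Tp^j\big)=O(\|e^j\|\delta^2).$$

Thus $e^j=O(\delta^2)$, and monotonicity of $F$ gives $e^\nu=O(\delta^2)$.

(c) Put $\tau=\sqrt{1-\bar\alpha}$, so that $0<\tau<c$. Take an extremal pair, covering $J$ if $Q$ is regular, and define

$$z^0=u+\tau w,\qquad z^1=\tau u+w.$$

First suppose $F=\frac12\|\cdot\|_Q^2$. At $z^0$, equation (5) shows that the kept set is $S$ and $p=-u$. With $q=\|z^0\|_Q^2=1+\tau^2-2c\tau$, rule (3) accepts $\alpha$ exactly when

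$$\alpha\le\hat\alpha:=2(1-c\tau)-2\gamma q.$$

We have $\hat\alpha=\bar\alpha+(1-2\gamma)q>\bar\alpha$. Since $\tau<c$, we also have $\hat\alpha<2(1-\tau^2)=2\bar\alpha$. Backtracking therefore selects $\bar\alpha$ and maps $z^0$ to $\tau z^1$. By symmetry, it maps $z^1$ to $\tau z^0$. The iteration is positively homogeneous, which proves the locally quadratic claim.

Now let $F$ be general and $Q$ regular. All entries of $z^j$ and $Qz^j$ are nonzero, and the finitely many line search comparisons above are strict. As $\lambda\downarrow0$, the functions $\lambda^{-2}F(\lambda z)$, $\lambda^{-1}v(\lambda z)$ and $\lambda^{-1}d(\lambda z)$ converge locally uniformly to their quadratic counterparts. So there is $\eta\in(0,\frac12\min_j\|z^j\|)$ such that the same decisions are made at $e=\lambda z$ whenever $0<\lambda<\eta$ and $\|z-z^j\|<\eta$.

At such a point the next error is $D_je+O(\lambda^2)$. Here $D_0$ multiplies the entries in $S$ by $\tau^2$, and $D_1$ does the same on $T$. In particular, $D_1D_0=\tau^2I$. Write $e^k=\lambda\tau^ky^k$. As long as the decisions persist,

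$$y^{2k+1}=\tau^{-1}D_0y^{2k}+O(\lambda\tau^{2k}),\qquad y^{2k+2}=y^{2k}+O(\lambda\tau^{2k}).$$

The errors sum to $O(\lambda)$. Choose $\|y^0-z^0\|<\eta\tau/4$ and $\lambda$ sufficiently small. Induction gives $\|y^{2k}-z^0\|<\eta\tau/2$ and $\|y^{2k+1}-z^1\|<\eta$ for all $k$. Hence the decisions persist forever, and $F(e^k)$ is comparable to $\lambda^2\tau^{2k}$. These starting errors form the required open set. $\square$

By Theorem 2, $1-c^2=4K/(K+1)^2=\Theta(1/\kappa^*)$. In case (c), reducing $F$ by a factor $\varepsilon\to0$ therefore takes $\Theta(\kappa^*\log(1/\varepsilon))$ iterations in the worst case, with constants depending only on $\gamma$. The transition comes early. For $\gamma=10^{-5}$, inequality (6) shows that $\kappa^*\le5.8$ implies case (b), whereas $\kappa^*\ge13$ implies $c^2>\frac12$.

The same alternation occurs when $H^k$ is learned. We use standard L-BFGS [11] with memory $m$, $H^0=I$, and scaling $s^Ty/y^Ty$ from the latest pair. The optional update-skipping and diagonal-shift safeguards of [3] are not applied. The proof is in Supplement D.

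**Theorem 4** *Let $m\ge5$ and $\gamma\le1/(32m^2)$, which includes the values $m=10$, $\gamma=10^{-5}$ of [3]. For every sufficiently large $\kappa$, there is a two-variable least squares problem with MCP or SCAD penalty and $\kappa(Q)=\kappa^*=\kappa$ with the following property. From a nonempty open set of starting points, HONOR with L-BFGS takes only QN-steps, converges to $x^*$, and satisfies*

$$\lim_{k\to\infty}F(e^k)^{1/k}\ge1-4m/\kappa.$$

## 5 Examples

Consider least squares with an even number $\nu$ of standardized active features, every pair having correlation $0.1$. Use MCP, $\rho(t)=\lambda t-t^2/(2\theta)$ for $t\le\theta\lambda$, with $\theta>10/9$ and all active coefficients in the interior of this range. The case $\theta=\infty$ is the $\ell_1$ penalty. Then

$$Q=(0.9-1/\theta)I+0.1\cdot\mathbf 1\mathbf 1^T.$$

The vector $\mathbf 1$ is a top eigenvector, and any balanced sign vector is a bottom eigenvector. Hence $Q$ is regular and

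$$K=\kappa^*=1+\frac{0.1\nu}{0.9-1/\theta}.$$

Table 1: Behavior given by Theorem 3 for $\gamma=10^{-5}$. Without alignment, one step solves each local problem.

| $\nu$ | penalty | $\kappa^*$ | $c$ | aligned Newton iteration |
|---|---|---|---|---|
| 20 | $\ell_1$ | 3.2 | 0.526 | superlinear |
| 20 | MCP, $\theta=2$ | 6 | 0.714 | factor $1/2$ on an open set |
| 1000 | $\ell_1$ | 112.1 | 0.982 | factor $15/16$ on an open set |
| 1000 | MCP, $\theta=2$ | 251 | 0.992 | factor $31/32$ on an open set |

Table 1 shows two effects. (1) Weak pairwise correlations suffice to destroy superlinear convergence when the support is large. (2) The concavity of the penalty can by itself move a fixed design across the threshold.

## 6 Conclusions

The worst-case local rate of the aligned Newton step is governed by the split correlation of the Hessian. It matches optimal diagonal preconditioning up to the sharp factor $\pi^2/4$. Exempting the nonzero coordinates from alignment removes this local loss.

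Our lower bounds are worst-case statements, and the open sets may be thin. For an arbitrary rule for choosing $H^k$, we have proved only the one-step bound of Theorem 1(c). Theorem 3 also leaves undecided an interval of values of $c^2$ of length less than $\gamma$. The rate from a typical starting point is a natural next question.

# Supplementary Material

## A Proofs of Propositions 1 and 2

**Proof of Proposition 1** For $i\notin J$, we have $x_i=0$ and, by continuity, $|\nabla_il(x)|<\rho'(0)$. Thus $v_i=p_i=0$. On $J$, $v=-\nabla F(e)$ by definition. As $e\to0$, both $v$ and $p$ tend to zero, while $\min_{i\in J}|x_i|$ stays bounded away from zero. So the gradient step is not triggered, and no coordinate crosses zero. $\square$

**Proof of Proposition 2** Let $u,w$ have disjoint supports and $Q$-norms $a,b$. Then

$$\|u+w\|_Q^2\ge a^2+b^2-2cab\ge(1-c^2)a^2,$$

which proves the first claim. Every pair in (4) has the form $x=u-w$, $y=u+w$ with disjoint supports. Its ratio is at most

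$$\frac{a^2+b^2+2cab}{a^2+b^2-2cab}\le\frac{1+c}{1-c}.$$

Equality holds for an extremal pair, or for $x=y$ if $c=0$. $\square$

## B Proof of Proposition 3

**Proof** (i) With $w$ fixed, $u$ minimizes $u^TQw$ among vectors of unit $Q$-norm that vanish on $T$. Hence there is a multiplier $\mu$ with $(Qw)_i=\mu(Qu)_i$ for $i\notin T$. Multiplying by $u_i$ and summing gives $\mu=-c$. The other identity is symmetric.

(ii) The vectors $x=u-w$ and $y=u+w$ attain the maximum in (4). Reversing the sign of one entry of $x$ preserves the constraint, so it cannot increase $x^TQx$. This means that $x_i(Qx)_i\ge Q_{ii}x_i^2$. By (i), the left side is $(1+c)u_i(Qu)_i$ on $S$ and $(1+c)w_i(Qw)_i$ on $T$. The right side is positive on both sets.

For the last claim, fix a partition of $J$ into nonempty sets $S,T$, and fix $Q_{SS},Q_{TT}\succ0$. Write $Q_{ST}=Q_{SS}^{1/2}CQ_{TT}^{1/2}$, so that $Q\succ0$ exactly when $\|C\|<1$. The most negatively correlated unit pair for this partition is $(Q_{SS}^{-1/2}a,-Q_{TT}^{-1/2}b)$, where $a,b$ are top singular vectors of $C$.

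For $C$ uniform in the unit ball, the top singular value is almost surely simple. By rotation invariance, the lines spanned by $a$ and $b$ are each uniformly distributed. So the pair almost surely has supports exactly $S$ and $T$. Fubini's theorem and a union over the finitely many partitions finish the proof. $\square$

## C Sharpness in Theorem 2

We adapt the standard extremal example for the little Grothendieck theorem [14]. Fix $\zeta>2/\pi$. For $a$ uniform on the unit sphere of $\mathbb R^N$ and any unit vector $x$, we have $N(\mathbb E|a^Tx|)^2\to2/\pi$ as $N\to\infty$. Take $N$ large and approximate the uniform measure by an empirical one. Equicontinuity yields unit vectors $a_1,\dots,a_M$ with

$$N\Big(\frac1M\sum_i|a_i^Tx|\Big)^2\le\zeta\|x\|^2\quad\text{for all }x.$$

Replace this list by all its images under signed permutations. The inequality is preserved, and now $\sum_ia_i=0$ and $\sum_ia_ia_i^T=(M/N)I$.

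The matrix $P=(N/M)(a_i^Ta_j)_{ij}$ is then an orthogonal projector with constant diagonal and $P\mathbf 1=0$. Every $g$ in its range satisfies $\|g\|_1^2\le\zeta M\|g\|^2$. Define

$$P_1=P\otimes\frac{\mathbf 1\mathbf 1^T}M,\qquad P_2=\frac{\mathbf 1\mathbf 1^T}M\otimes P.$$

These projectors have rank $N$, orthogonal ranges and equal diagonals. Unit vectors in their ranges have entries $g_i/\sqrt M$ and $h_j/\sqrt M$ respectively, where $g,h$ are unit vectors in the range of $P$. For every diagonal sign matrix $\Sigma$, it follows that

$$\|P_1\Sigma P_2\|\le\max_{g,h}\frac{\|g\|_1\|h\|_1}M\le\zeta.$$

For $t>1$, define $Q$ by $Q^{1/2}=tP_1+t^{-1}P_2+(I-P_1-P_2)$. Then $\kappa(Q)=t^4$. Suppose that $D$ is diagonal and $\mu_-D^{-2}\preceq Q\preceq\mu_+D^{-2}$ with $\mu_->0$. Taking traces against $P_1$ and $P_2$ gives

$$t^2N\le\mu_+\operatorname{tr}(D^{-2}P_1),\qquad t^{-2}N\ge\mu_-\operatorname{tr}(D^{-2}P_2).$$

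The two traces are equal, so $\mu_+/\mu_-\ge t^4$. Hence $\kappa^*=t^4$.

On the other hand, $Q^{1/2}-tP_1$ and $Q^{-1/2}-tP_2$ have norm at most one. Therefore

$$\sqrt K=\max_\Sigma\|Q^{1/2}\Sigma Q^{-1/2}\|\le\zeta t^2+2t+1.$$

As $t\to\infty$, (6) gives $K\to\infty$, so $\log c/\log\omega\sim\kappa^*/K$. The lower limit of this ratio is at least $\zeta^{-2}$. Letting $\zeta\downarrow2/\pi$ completes the proof. $\square$

## D Proof of Theorem 4

Let $c=(\kappa-1)/(\kappa+1)$ and $l(x)=\frac{1.9}2(x-x^*)^TQ_c(x-x^*)$. Place both entries of $x^*$ in the interior of the region where the penalty is constant. Dividing the objective by $1.9$ gives an equivalent iteration with Hessian $Q_c$ and $H^0=1.9I$.

We analyze this quadratic iteration through its gradients, which obey $g^{k+1}=g^k+Q_cs^k$ with $s^k=x^{k+1}-x^k$. A step $s$ changes the objective by $g^Ts+\frac12s^TQ_cs$. These formulas also make sense at $c=1$, which we treat first.

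**The matrices at $c=1$.** The BFGS update is

$$H^+=\Big(I-\frac{sy^T}{s^Ty}\Big)H\Big(I-\frac{ys^T}{s^Ty}\Big)+\frac{ss^T}{s^Ty},\qquad y=Q_cs.$$

It is unchanged by rescaling $s$. Normalize $s=(t+\frac12,t-\frac12)^T$, so that $y=(1,-1)^T$ and the L-BFGS scaling is $\frac12$. Then

$$H^+=h\,\mathbf 1\mathbf 1^T+ss^T,\qquad h=b^THb,\quad b=(\tfrac12-t,\tfrac12+t)^T.$$

Thus the oldest stored pair gives $h=\frac14+t^2$. Each later pair adds $(t-t')^2$ to $h$, where $t'$ belongs to the preceding pair. Coordinate steps have $t=\pm\frac12$.

**The first two steps.** Take $g^0=(\frac34,\frac14)$. The unit step is accepted, has $t=1$, and gives $g^1=(-\frac15,\frac65)$. Next, $H^1g^1=(\frac{17}{10},\frac75)$, so only the second coordinate is kept. The unit step is accepted again and gives $g^2=(\frac65,-\frac15)$. All these tests are strict.

**Alternation.** As long as the subsequent steps alternate between the coordinates, the coefficient of $\mathbf 1\mathbf 1^T$ in $H^k$ is

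$$h_k=k+\tfrac32\quad(2\le k\le m),\qquad h_k=m-\tfrac12\quad(k>m).$$

Let $B$ be twice the largest power of two not exceeding $m+1$. Every number $h_k2^{-j}>1$ with $j\ge0$ lies in $\mathbb Z/B$.

We show by induction for $k\ge2$ that the coordinate moved last has gradient $-z_k$ and the other has gradient $1+z_k$, where

$$0<z_k<h_k-1,\qquad z_k\in\pm\tfrac15+\mathbb Z/B.$$

This holds at $k=2$. Given the claim at $k$, the corresponding entries of $H^kg^k$ are $h_k-z_k>0$ and $h_k$. So only the other coordinate is kept. A trial length $\ell=\alpha h_k$ passes (3) exactly when

$$\ell\le2(1+z_k)-2\gamma(1+z_k^2/h_k).\tag{10}$$

For a trial length $\ell>1$, we have $|2(1+z_k)-\ell|\ge1/(5B)\ge1/(10(m+1))$. The term subtracted in (10) is less than $\gamma(2m+3)$, which is less than $1/(10(m+1))$ by our assumptions. For these lengths, (10) is therefore decided strictly and is equivalent to $\ell<2(1+z_k)$.

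Since $h_k>1+z_k$, halving stops at a length $\ell_k\in(1+z_k,\,2(1+z_k))$. Then $z_{k+1}=\ell_k-1-z_k$ lies in $\pm\frac15+\mathbb Z/B$ and satisfies

$$0<z_{k+1}<\ell_k/2\le h_k/2<h_{k+1}-1,$$

where the last inequality uses $m\ge5$. This completes the induction.

For $k>m$, $h_k$ is constant and $\ell_{k+1}<2(1+z_{k+1})<2\ell_k$. Hence $\ell_{k+1}\le\ell_k$. The lengths take finitely many values, so two consecutive iterations $k_0,k_0+1$ with $k_0>m$ use the same step size $\alpha$.

**Passing to $c<1$.** The first $k_0+2$ iterations involve finitely many strict tests, and all their pairs have $s^Ty>0$. By continuity, the same decisions are made for all $c<1$ close to $1$ and all $g^0$ close to $(\frac34,\frac14)$.

At iteration $k_0$, the memory consists of $m$ alternating coordinate steps. If the latest is along the first coordinate, the BFGS formula gives

$$H=\begin{pmatrix}1&0\\0&0\end{pmatrix}+\bar h\begin{pmatrix}c\\1\end{pmatrix}\begin{pmatrix}c&1\end{pmatrix}.$$

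Here $\bar h$ results from $m-1$ applications of $h\mapsto1+c^2h$ to $1/(1+c^2)$, so $0<\bar h\le m$. The other orientation is symmetric, with the same $\bar h$. Since $(HQ_ce)_2=\bar h(1-c^2)e_2$, the kept coordinate of the error is multiplied by

$$\phi=1-\alpha\bar h(1-c^2),$$

which lies in $(0,1)$ for $c$ near $1$. Consequently $e^{k_0+2}=\phi e^{k_0}$ and $H^{k_0+2}=H^{k_0}$, with the same stored directions. By positive homogeneity, these two steps repeat forever. Therefore

$$\lim_{k\to\infty}F(e^k)^{1/k}=\phi\ge1-m(1-c^2)\ge1-4m/\kappa.$$

Finally, take $e^0=\lambda Q_c^{-1}g^0$ with $\lambda>0$ small. The objective decreases and the matrices $H^k$ are bounded. So all iterates and trial points remain where the penalty is constant and Proposition 1 applies. These starting points form an open set, and on it HONOR coincides with the iteration just analyzed. $\square$
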